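# RECURRENT NEURAL NETWORKS, FINITE AUTOMATA, AND THE DEGREE OF THE ACTIVATION FUNCTION

Claude

*Autonomous unpublished manuscript*

This article determines which activation functions allow recurrent networks to simulate every finite automaton exactly, with one update per input letter and an affine output map. They are precisely the functions with a nonzero second difference; no limits, continuity, or measurability are needed. The size of the simulation depends on the degree of the activation function, defined through finite differences. Over fixed alphabets, $O(\sqrt s)$ neurons suffice for $s$ states whenever the degree is infinite, as it is for all sigmoids and all continuous nonpolynomial functions. In the worst case, polynomials of degree at least three need $\sqrt s$ neurons up to a polylogarithmic factor, while quadratics need $\Theta(s)$. With binary output and unrestricted input alphabets, the worst-case size is $\Theta(s^{D/(D-1)})$ for a polynomial of degree $D\ge2$, and $O(s\log^2 s)$ for every function of infinite degree.

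*Key words:* recurrent neural networks, finite automata, activation functions, network size.

## 1. INTRODUCTION

A recurrent network consists of $N$ neurons that are updated simultaneously by the rule

$$x_i(t+1)=\varrho\Big(\sum_{j=1}^N a_{ij}x_j(t)+\sum_{j=1}^m b_{ij}u_j(t)+c_i\Big),\qquad i=1,\dots,N. \tag{1}$$

The weights are real, and the only nonlinearity is the activation function $\varrho:\mathbb R\to\mathbb R$. We ask which choices of $\varrho$ support finite state computation, and how many neurons each choice requires.

### 1.1. Automata

Siegelmann (1996) proved that an automaton with $s$ states and $m$ input letters can be simulated by $3sm$ neurons, provided that

$$\varrho\text{ has finite and distinct limits at }+\infty\text{ and }-\infty. \tag{$\star$}$$

Her simulation is exact and spends one update on each letter. We keep both properties, replace $(\star)$ by a necessary and sufficient condition, and reduce the size.

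### 1.2. The Degree of an Activation Function

Write $\Delta_a\varrho(x)=\varrho(x+a)-\varrho(x)$. The *degree* of $\varrho$ is

$$D=\sup\{k:\ \Delta_{a_1}\cdots\Delta_{a_k}\varrho\not\equiv0\text{ for some }a_1,\dots,a_k\in\mathbb R\},$$

with $D=0$ for constants. For polynomials this is the usual degree. A continuous function of finite degree is a polynomial (Fréchet 1909), so the ReLU, for example, has infinite degree.

Every function satisfying $(\star)$ also has infinite degree. Otherwise its restriction to the integers would be a polynomial with a finite limit, hence a constant, and the two limits would agree.

We prove that all finite automata can be simulated if and only if $D\ge2$. The table gives our bounds on the worst-case number of neurons for binary output. The notion of simulation is that of Section 3, and constants may depend on $\varrho$ and on the fixed alphabet.

| Activation function | Fixed input alphabet, $m\ge2$ | Unrestricted input alphabet |
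|---|---|---|
| degree at most 1 | impossible | impossible |
| quadratic polynomial | $\Theta(s)$ | $\Theta(s^2)$ |
| polynomial of degree $D\ge3$ | $\Omega(\sqrt s)$ and $\sqrt s\,(\log s)^{O(1)}$ | $\Theta(s^{D/(D-1)})$ |
| any function of infinite degree | $O(\sqrt s)$ | $O(s\log^2 s)$ |

The last row applies to all of Siegelmann's functions. For piecewise polynomial functions, including the threshold, the saturated-linear function, and the ReLU, both of its entries are optimal up to logarithmic factors. Its first entry cannot be improved for the class as a whole: the indicator function of $\{0\}$ has infinite degree and needs $\Omega(\sqrt s)$ neurons.

## 2. PREVIOUS EFFORT

Threshold networks have been used to implement automata since McCulloch and Pitts (1943). For binary alphabets, Alon, Dewdney, and Ott (1991) proved the bounds $O(s^{3/4})$ and $\Omega((s\log s)^{1/3})$. Indyk (1995) and Horne and Hush (1996) reached $O(\sqrt s)$ with several layers of computation per letter. They gave matching lower bounds under restrictions on the weights or the state encoding. For larger alphabets, Indyk's construction has size $O(m\sqrt s)$; see Svete and Cotterell (2023).

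Šíma (1997) showed that neurons satisfying $(\star)$ can stably approximate a threshold network of the same size. This transfers the preceding constructions to sigmoids, but only approximately and with their slowdown. Šorel and Šíma (2000) obtained $O(\sqrt{s\log s})$ for very general activations in a different architecture, that of radial basis units.

For feedforward networks, Leshno *et al.* (1993) identified nonpolynomiality as the condition for universal approximation, under mild regularity assumptions. Madden (2024) interpolated $n$ generic points with $O(\sqrt n)$ neurons when the activation is analytic and nonpolynomial near some point.

Like the earlier square-root constructions, ours arrange a table in rows and columns. What is added here is the characterization of the admissible functions, an exact one-step simulation of square-root size without regularity assumptions, and the hierarchy by degree. Our square-root bound is quadratic in $m$, whereas Indyk's slower threshold simulation is linear in $m$. Like Siegelmann, we assume exact arithmetic and make no claim about noise.

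## 3. SIMULATION

Let $M=(S,U,Y,f,h)$ be an automaton with next-state map $f:S\times U\to S$ and output map $h:S\to Y$. Put $s=|S|\ge2$, $m=|U|$, and $p=|Y|$, and let $f_*$ extend $f$ to words. Input and output letters are represented by canonical basis vectors. Thus (1) becomes

$$F_u(x)=\varrho(Ax+b_u),$$

where $\varrho$ acts coordinatewise and the vectors $b_u\in\mathbb R^N$ are arbitrary. Write $F_\omega$ for the result of applying these maps along a word $\omega$.

The network *simulates* $M$ if there are maps $\mathrm{ENC}:S\to\mathbb R^N$ and $\mathrm{DEC}:\mathbb R^N\to S$, and an affine map $H:\mathbb R^N\to\mathbb R^p$, such that for every $q\in S$ and every word $\omega$,

$$\mathrm{DEC}\big(F_\omega(\mathrm{ENC}(q))\big)=f_*(q,\omega),\qquad H\big(F_\omega(\mathrm{ENC}(q))\big)=h(f_*(q,\omega)). \tag{2}$$

This is Siegelmann's definition with the output convention made explicit. Her construction satisfies (2). She then passes each coordinate of $H$ through an output neuron, not counted in $N$, and the same can be done here. Our lower bounds use only the second identity in (2). They allow a state to be represented by infinitely many vectors, depending on the input history.

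We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[P]$ for the truth value of $P$. A *Boolean* function has values in $\{0,1\}$. A *piecewise polynomial* function has finitely many interval pieces, with arbitrary values at the breakpoints.

## 4. MAIN RESULT

The constructions rest on three exact interpolation facts, proved in Section 6.

**Lemma 1.** If $\varrho$ has degree at least $k$, then on $\{0,1\}^k$ the product $\xi_1\cdots\xi_k$ is a linear combination of $2^k$ functions of the form $\varrho(c+\sum_i a_i\xi_i)$.

**Lemma 2.** If $\varrho$ has infinite degree and $V\subset\mathbb R$ is finite, then some $|V|$ functions of the form $z\mapsto\varrho(\alpha z+\beta)$ span all real functions on $V$.

**Lemma 3.** Let $\sigma:\mathbb R\to\mathbb R$ have degree at least 2. For every $n$ there are distinct reals $z_1,\dots,z_n$ with the following property. For every table $T:[n]^2\to[n]$, the function $(i,j)\mapsto z_{T(i,j)}$ is a linear combination of at most $20n$ functions of the form $(i,j)\mapsto\sigma(a_i+b_j)$.

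**Theorem 1.** Let $\varrho:\mathbb R\to\mathbb R$ have degree $D$. If $D\le1$, no $\varrho$-network simulates the two-state parity automaton. If $D\ge2$, every finite automaton is simulated by a $\varrho$-network, and each applicable bound below can be achieved.

- **(a)** $N\le s(m+1)$.
- **(b)** If $D=\infty$, then $N\le126\,(m+1)^2\max\{\lceil\sqrt s\,\rceil,p\}$.
- **(c)** If $D\ge3$, then $N=O\big(\sqrt s\,(\log s)^{1+\log_2(m+1)}\big)$, with a constant depending only on $m$ and $p$.
- **(d)** If $D<\infty$, then $N\le2^Ds\big((D-1)\lceil s^{1/(D-1)}\rceil+p\big)$.
- **(e)** If $D=\infty$, then $N\le s(\ell+2)(\ell+p)$, where $\ell=\lceil\log_2s\rceil$.

*Proof of the Theorem.* Suppose $D\le1$. Since second differences vanish, applying $\varrho$ preserves the relation $t_{00}+t_{11}=t_{01}+t_{10}$. For any $x$, the four vectors $t_{uv}=AF_u(x)+b_v$ satisfy this relation. Therefore so do the outputs $y_{uv}$ after the words $uv\in\{0,1\}^2$. Parity requires $y_{00}=y_{11}\ne y_{01}=y_{10}$, a contradiction.

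Now let $D\ge2$. Add to $U$ an idle letter that fixes every state, and put $\mu=m+1$. It suffices to simulate the enlarged automaton.

*A common scheme.* Choose a finite set $Z$, a map $g:Z\times U\to Z$, and a surjection $\pi:Z\to S$ with $\pi(g(\zeta,u))=f(\pi(\zeta),u)$. Except in part (c), we take $Z=S$, $g=f$, and $\pi$ the identity.

Choose also finitely many real functions on $Z$, called *features*, and collect them in a vector $\Phi$. Call their affine combinations *available*. We require that $\Phi(\zeta)$ determine $\pi(\zeta)$ and that the coordinates of $h\circ\pi$ be available. A *unit* is a function

$$(\zeta,u)\mapsto\varrho\big(\lambda(\zeta)+b(u)\big)$$

with $\lambda$ available and $b$ arbitrary. The *update* of a feature $\varphi$ is the function $(\zeta,u)\mapsto\varphi(g(\zeta,u))$.

We claim that if $N$ units span all the updates, then $N$ neurons simulate $M$. Write the vector of units as $X(\zeta,u)=\varrho(A'\Phi(\zeta)+b_u)$, and choose a matrix $C$ with $CX(\zeta,u)=\Phi(g(\zeta,u))$. With $A=A'C$ we have

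$$Cx=\Phi(\zeta)\quad\Longrightarrow\quad CF_u(x)=CX(\zeta,u)=\Phi(g(\zeta,u)).$$

Set $\mathrm{ENC}(q)=X(\zeta,\text{idle})$ for some $\zeta\in\pi^{-1}(q)$. By induction, $Cx$ is always the feature vector of a point lying over the current state. This supplies both DEC and the affine map $H$, and proves the claim.

Consider a product of $k\le D$ Boolean factors, each of which is available or depends only on $u$. By Lemma 1, it lies in the span of $2^k$ units. We use this repeatedly.

**(a)** Take the features $\mathbf 1[q=r]$, $r\in S$. Every product $\mathbf 1[q=r]\mathbf 1[u=v]$ lies in the span of the units. So the units span the $s\mu$-dimensional space of all functions on $S\times U$, and we select a basis from among them.

**(b)** The network will hold the current state in unary digits, together with short numerical codes for all its possible successors. Each of these two descriptions is used to renew the other.

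Put $n=\max\{\lceil\sqrt s\,\rceil,p\}$. Choose an injection $q\mapsto(d_1(q),d_2(q))\in[n]^2$, and let $d_3(q)\in[n]$ be the index of the letter $h(q)$. Choose $c$ so that $\sigma=\Delta_c\varrho$ has degree at least 2, and take $z_1,\dots,z_n$ from Lemma 3. The features are

$$\varphi_{i,k}(q)=\mathbf 1[d_i(q)=k],\qquad \psi_{i,v}(q)=z_{d_i(f(q,v))}\qquad(i\in[3],\ k\in[n],\ v\in U).$$

1. The first family has the updates
$$\varphi_{i,k}(f(q,u))=\sum_{v\in U}\mathbf 1[u=v]\,\mathbf 1[\psi_{i,v}(q)=z_k].$$
Fix $i,v$, and take $\Lambda>\max_{k,l}|z_k-z_l|$. The number $\psi_{i,v}(q)+\Lambda\mathbf 1[u=v]$ lies in a set of $2n$ reals, and it determines both $\psi_{i,v}(q)$ and $\mathbf 1[u=v]$. By Lemma 2, the same $2n$ units span the $v$th summand for every $k$. This family therefore costs $6\mu n$ units.

2. For each $i,v,w$, choose a table $T_{i,v,w}$ whose entry at $(d_1(q),d_2(q))$ is $d_i(f(f(q,w),v))$ for all $q$. Then
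$$\psi_{i,v}(f(q,u))=\sum_{w\in U}\mathbf 1[u=w]\;z_{T_{i,v,w}(d_1(q),d_2(q))}.$$
By Lemma 3, the last factor is a combination of $20n$ functions $\sigma(\lambda(q))$, where $\lambda(q)=a_{d_1(q)}+b_{d_2(q)}$ is available. Moreover,
$$\mathbf 1[u=w]\,\sigma(\lambda(q))=\varrho\big(\lambda(q)+c\,\mathbf 1[u=w]\big)-\varrho(\lambda(q)).$$
This family therefore costs $3\mu^2\cdot40n$ units.

The total is at most $126\mu^2n$.

**(c)** Lemma 2 may now fail, so we spread the decoding over several steps. Give the states distinct names of $2r$ bits, where $r=\lceil\frac12\log_2s\rceil$, and put $k=1+\lceil\log_2r\rceil$. We define lists $G_0,\dots,G_k$ of Boolean functions on $S$.

For $j<k$, cut each half of the name into consecutive blocks of length $2^j$, the last possibly shorter. For each block and each bit pattern of its length, put into $G_j$ the indicator that the block has that pattern. This gives at most $2^{r+1}$ functions. Add the coordinates of $h$ to $G_0$, so that $|G_0|=4r+p$. For $1\le j<k$, every member of $G_j$ is a product of at most two members of $G_{j-1}$.

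Let $G_k$ consist of the functions

$$q\mapsto\gamma(f_*(q,wv)),\qquad \gamma\in G_0,\ w\in U^k,\ v\in U.$$

The blocks of $G_{k-1}$ are the two entire halves. Splitting according to the second half, we can write each member of $G_k$ as a sum of $2^r$ products of two Boolean functions in the span of $G_{k-1}$.

Take $Z=S\times U^k$. For $\zeta=(q,w)$ with $w=w_1\cdots w_k$, define

$$g(\zeta,u)=(f(q,w_1),\,w_2\cdots w_ku),\qquad q_j(\zeta)=f_*(q,w_1\cdots w_{k-j}),\qquad \pi=q_0.$$

Thus $q_j$ is the state $j$ steps ago, and $q_j(g(\zeta,u))=q_{j-1}(\zeta)$ for $1\le j\le k$. The features are the functions $\gamma\circ q_j$ for $0\le j\le k$ and $\gamma\in G_j$, together with $\mathbf 1[w\text{ ends with }w']$ for $1\le|w'|\le k$.

For $j\ge1$, the update of $\gamma\circ q_j$ is $\gamma\circ q_{j-1}$. It is given by the products just described, whose factors are available. The update of the indicator of a suffix $w'v$ is $\mathbf 1[w\text{ ends with }w']\mathbf 1[u=v]$. Finally, for $\gamma\in G_0$ the update of $\gamma\circ q_0$ is

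$$\sum_{w'\in U^k}\sum_{v\in U}\mathbf 1[w=w']\;\mathbf 1[u=v]\;\gamma(f_*(q,w'v)).$$

Its third factor is a feature, because $q=q_k(\zeta)$.

Every product has at most three factors and so costs at most eight units. The number of products is at most

$$(k-1)2^{r+1}+(4r+p)\mu^{k+1}(2^r+1)+k\mu^k.$$

Since $2^r\le2\sqrt s$ and $\mu^k\le\mu^2r^{\log_2\mu}$, the bound follows.

**(d)** Name each state by $D-1$ digits $d_i(q)$ in base $B=\lceil s^{1/(D-1)}\rceil$. Take as features the $(D-1)B$ indicators of digit values and the $p$ coordinates of $h$. Each feature $\varphi$ has the update

$$\varphi(f(q,u))=\sum_{q'\in S}\varphi(f(q',u))\prod_i\mathbf 1[d_i(q)=d_i(q')]. \tag{3}$$

Each summand has $D$ Boolean factors, the first depending only on $u$. Hence each feature costs $2^Ds$ units.

**(e)** Take as features the $\ell$ binary digits of the state and the coordinates of $h$. Each summand in (3) now has $\ell+1$ Boolean factors. Their product is a function of their sum, which lies in $\{0,\dots,\ell+1\}$. By Lemma 2, each summand costs $\ell+2$ units. ∎

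## 5. LOWER BOUNDS

Two of the lower bounds need a count of network behaviors. Regard $W$ of the weights, output coefficients, and initial coordinates of an $N$-neuron network as free parameters, and fix the rest. An *experiment* runs the network from a designated initial vector on a given word and asks whether the first output coordinate is zero.

**Lemma 4.** Let $\varrho$ be piecewise polynomial, and fix $T$ experiments with words of length at most $L$, where $L\ge1$. As the parameters vary, at most $(c^LTN)^{W(L+1)}$ lists of answers occur. If $\varrho$ agrees with a single polynomial outside a finite set, at most $(c^LTN)^W$ occur. The constant $c$ depends only on $\varrho$.

**Theorem 2.** For each $s\ge4$, each bound below holds for all $\varrho$-networks simulating a suitable automaton with at most $s$ states and two output letters. The automaton has two input letters in (a) and (b), and $s^s$ input letters in (c) and (d).

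- **(a)** If $\varrho$ is a quadratic polynomial, then $N\ge s-1$.
- **(b)** If $\varrho$ is piecewise polynomial, then $N=\Omega(\sqrt{s/\log s})$. If it agrees with a polynomial outside a finite set, then $N=\Omega(\sqrt s)$.
- **(c)** If $\varrho$ is a polynomial of degree $D\ge2$, then $N\ge\frac{D-1}{D}\,s\,\big(s^{1/(D-1)}/e-1\big)$.
- **(d)** If $\varrho$ is piecewise polynomial, then $N=\Omega(s)$.

*Proof.* Say that $x$ *represents* $q$ if $x=F_\omega(\mathrm{ENC}(q'))$ for some $q',\omega$ with $f_*(q',\omega)=q$. If $\varrho$ is a polynomial of degree $D$ and $\eta$ is affine, the leading terms cancel to give

$$\deg(\eta\circ F_u-\eta\circ F_v)\le D-1. \tag{4}$$

**(a)** Take the states $0,\dots,s-2$ and a sink. Letter 1 sends $j$ to $j-1$ for $j\ge1$, and all other transitions lead to the sink. The output indicates whether the state is 0.

Let $\eta_0$ be the corresponding coordinate of $H$, and put $\eta_{j+1}=\eta_j\circ F_1-\eta_j\circ F_0$. By (4), every $\eta_j$ is affine. By induction on $j\le s-2$, we have $\eta_j(x)=\mathbf 1[q=j]$ whenever $x$ represents $q$. So the affine map $(\eta_0,\dots,\eta_{s-2})$ sends the encoded states to the origin and the canonical basis of $\mathbb R^{s-1}$. Hence $N\ge s-1$.

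**(b)** Choose $n=2^\ell$ with $s/4<n\le s/2$. For each map $\tau:\{0,1\}^\ell\to\{0,1\}^\ell$, form an automaton whose states are the $2n-1$ binary words of length at most $\ell$. A letter $a$ sends the state $w$ to

- $wa$, if $|w|<\ell-1$;
- $\tau(wa)$, if $|w|=\ell-1$;
- the left cyclic shift of $w$, if $|w|=\ell$.

The output is the first bit of the state, or 0 for the empty state.

Starting from the empty state, the outputs on the words $w0^j$, with $|w|=\ell$ and $0\le j<\ell$, determine $\tau$. Suppose $N\le s$ neurons suffice for every $\tau$, padding smaller networks with unused neurons. Then $n^n$ lists of answers occur in Lemma 4, with $T=n\ell$, $L=2\ell$, and $W=N^2+4N+1$. Since $\log(c^LTN)=O(\log s)$, we obtain $s\log s=O(N^2\log^2s)$ in the first case and $s\log s=O(N^2\log s)$ in the second.

**(c)** Let $S=[s]$, let the letters be all maps $u:S\to S$, and put $f(q,u)=u(q)$. The first output coordinate indicates whether the state is 1. Let $\eta$ be the first coordinate of $H$.

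Let $v_r$ send $r$ to 1 and all other states to 2, and let $v_0$ send every state to 2. By (4), the polynomial $P_r=\eta\circ F_{v_r}-\eta\circ F_{v_0}$ has degree at most $D-1$. By (2),

$$P_r\big(F_u(\mathrm{ENC}(q))\big)=\mathbf 1[u(q)=r].$$

We now count dimensions of products, following Shoup and Smolensky (1997) and Raz (2010). Put

$$\beta(u)=\big((b_u)_i^{\,j}\big)_{i\in[N],\,j\in[D]}\in\mathbb R^{ND}.$$

For fixed $q$, the vector $F_u(\mathrm{ENC}(q))$ is an affine function of $\beta(u)$. Hence, for each letter $u'$, the function

$$u\longmapsto\mathbf 1[u=u']=\prod_{q\in S}P_{u'(q)}\big(F_u(\mathrm{ENC}(q))\big)$$

is a polynomial in $\beta(u)$ of degree at most $E=(D-1)s$. These $s^s$ functions are linearly independent, so

$$s^s\le\binom{ND+E}{E}\le\Big(\frac{e(ND+E)}{E}\Big)^{E}.$$

Taking $E$th roots gives the bound.

**(d)** Fix a network simulating the automaton of part (c). Give it one more letter, whose vector $b\in\mathbb R^N$ is free. For each $q,r\in S$, start at $\mathrm{ENC}(q)$ and read the new letter followed by $v_r$. When $b=b_u$, the answers determine $u$. Lemma 4 gives $s^s\le(c^2s^2N)^{3N}$, and so $N=\Omega(s)$. ∎

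## 6. PROOFS OF THE LEMMAS

*Proof of Lemma 1.* Choose $a_1,\dots,a_k,c$ with $\delta=\Delta_{a_1}\cdots\Delta_{a_k}\varrho(c)\ne0$. Since $\Delta_0=0$,

$$\delta\,\xi_1\cdots\xi_k=\Delta_{a_1\xi_1}\cdots\Delta_{a_k\xi_k}\varrho(c)=\sum_{I\subseteq[k]}(-1)^{k-|I|}\varrho\Big(c+\sum_{i\in I}a_i\xi_i\Big).$$

This is an exact Boolean version of the familiar multiplication by finite differences; compare Lin, Tegmark, and Rolnick (2017). ∎

*Proof of Lemma 2.* We use a classical elimination argument for functional equations (see Székelyhidi 1991). It suffices to show that the functions $\varrho(\alpha z+\beta)$ span $\mathbb R^V$. Otherwise there is an identity

$$\sum_{z\in V}\psi_z(\alpha z+\beta)=0\qquad(\alpha,\beta\in\mathbb R),$$

where $\psi_z=\lambda_z\varrho$ and $\lambda_{z_0}\ne0$ for some $z_0$.

Given $z_1\ne z_0$ in $V$ and any real $a$, put $t=a/(z_0-z_1)$. Substitute $(\alpha+t,\beta-tz_1)$ for $(\alpha,\beta)$ and subtract the original identity. The result has the same form, with $\psi_z$ replaced by $\Delta_{t(z-z_1)}\psi_z$. The term of $z_1$ has disappeared, and that of $z_0$ has become $\Delta_a\psi_{z_0}$.

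After eliminating all terms except that of $z_0$, we find that every difference of $\varrho$ of order $|V|-1$ vanishes. This contradicts $D=\infty$. ∎

For Lemma 3 we need two propositions. The first uses the Ramsey argument for unavoidable submatrices (compare Ding *et al.* 1996).

**Proposition 1.** Let $\tau:\mathbb R\to\mathbb R$ be nonconstant with finite range. On pairs of positive integers, $\mathbf 1[k=l]$ is a linear combination either of two functions of the form $\tau(x_k+y_l)$, or of one such function and a constant.

*Proof.* The periods of $\tau$ form a subgroup of $\mathbb R$. If its index were a finite number $d$, it would contain $d(x/d)=x$ for every $x$, and $\tau$ would be constant. So there is an infinite set $X_0$ for which the translates $\tau(x+\cdot)$, $x\in X_0$, are distinct.

Given an infinite set $X_{l-1}\subseteq X_0$, choose $y_l$ such that $x\mapsto\tau(x+y_l)$ is nonconstant on it. Some value $\gamma_l$ is taken on an infinite subset $X_l\subseteq X_{l-1}$. Choose $x_l\in X_{l-1}$ at which a different value $\beta_l$ is taken. Then $\tau(x_k+y_l)=\gamma_l$ for all $k>l$.

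By the pigeonhole principle and Ramsey's theorem for pairs, we may pass to a subsequence on which

$$K(k,l):=\tau(x_k+y_l)=\begin{cases}\alpha,&k<l,\\ \beta,&k=l,\\ \gamma,&k>l,\end{cases}\qquad\beta\ne\gamma.$$

If $\alpha=\gamma$, then $\mathbf 1[k=l]=(K(k,l)-\gamma)/(\beta-\gamma)$. Otherwise,

$$\mathbf 1[k=l]=\frac{K(2k+1,2l)-K(2k-1,2l)}{\gamma-\alpha}.\qquad∎$$

The second proposition is a greedy substitute for the theorem of Hall (1952) on differences of permutations.

**Proposition 2.** Every table $T:[n]^2\to[n]$ is a linear combination of $5n$ functions $(i,j)\mapsto\mathbf 1[\kappa(i)=j]$, with $\kappa:[n]\to[n+1]$.

*Proof.* In each row $i$, choose $P(i,1),\dots,P(i,n)\in[2n]$ in turn so that both $P$ and $Q=P+T$ have distinct entries in that row. This is possible because each choice has at most $2(n-1)$ forbidden values.

Let $\kappa_v(i)$ be the position of $v$ in row $i$ of $P$, or $n+1$ if $v$ is absent. Then

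$$P(i,j)=\sum_{v=1}^{2n}v\,\mathbf 1[\kappa_v(i)=j].$$

Likewise $Q$ is a sum of $3n$ such terms, and $T=Q-P$. ∎

*Proof of Lemma 3.* Choose $a$ so that $\tau=\Delta_a\sigma$ is nonconstant.

If $\tau$ has infinite range, choose $y_1,\dots,y_n$ such that the numbers $z_k=\tau(y_k)$ are distinct. Then

$$z_{T(i,j)}=\sum_{l=1}^n\Big(\sigma\big(y_{T(i,l)}+a\,\mathbf 1[j=l]\big)-\sigma\big(y_{T(i,l)}\big)\Big),$$

which has $2n$ terms of the required form.

If $\tau$ has finite range, take $z_k=k$. Proposition 2 expresses $T$ through $5n$ equality tests. By Proposition 1, each test needs at most four terms of the required form. Indeed, a $\tau$-term is a difference of two $\sigma$-terms, and a constant is a multiple of any nonzero value of $\sigma$. ∎

*Proof of Lemma 4.* Suppose $\varrho$ has $J$ breakpoints and pieces of degree at most $d$, where $d\ge1$. Treat each breakpoint as a piece of its own. Once the pieces used at earlier steps are specified, the argument of each neuron, and likewise the output, is a polynomial in the parameters. A step raises the degree of the state from $\delta$ to at most $d(\delta+1)$. So all these polynomials have degree at most $R=2(2d)^L$.

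The answers are therefore determined in $L+1$ rounds. Each round examines the signs of at most $P=TN(J+1)$ polynomials of degree at most $R$, which depend on the outcomes of earlier rounds.

By a form of Warren's theorem, $n\ge W$ polynomials of degree at most $R$ in $W$ variables have at most $(8eRn/W)^W$ sign patterns in $\{-,0,+\}^n$ (Goldberg and Jerrum 1995). Padding our list to length $PW$ shows that each round multiplies the number of cases by at most $(8eRP)^W$. This proves the first bound. Counting by rounds in this way follows Bartlett, Maiorov, and Meir (1998).

If $\varrho$ agrees with one polynomial off the breakpoints, only tests for zero are needed. They form a decision tree of depth at most $(L+1)P$. We adapt the zero-pattern argument of Rónyai, Babai, and Ganapathy (2001).

Order the reachable leaves so that, at every node, those below the answer "zero" come first. For each such leaf $\nu$, choose parameters $\theta_\nu$ that reach it. Let $Q_\nu$ be the product of the polynomials found to be nonzero along its path. Then $Q_\nu(\theta_\nu)\ne0$. For an earlier leaf $\nu'$, the test at which the two paths separate shows that $Q_\nu(\theta_{\nu'})=0$.

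The $Q_\nu$ are thus linearly independent, and their degrees are at most $(L+1)PR$. Hence there are at most $((L+1)PR+1)^W$ reachable leaves, which proves the second bound. ∎
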